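# Recovering the normal core of a multivariate sample: minimax rates up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a distribution on $\mathbb R^d$ mostly normal if the Brenier map carrying the standard normal law to it is affine outside a set of probability $\alpha<1/2$. On the line this is the model behind the trimmed Wasserstein distance to normality of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán. For fixed $d\ge3$ and $\alpha>0$ we determine, up to a logarithmic factor, how well the normal core can be estimated, and how well the model can be tested against laws that stay away from normality at a larger trimming level. The trimmed fit attains the rate $n^{-1/d}$ in both problems. It needs no smoothness, only a bound on the fourth moment of $\log(e+|X|)$, and replacing a small fraction $\eta$ of the data by arbitrary values adds $O(\eta)$ to its error. No procedure improves on the rate $n^{-1/d}(\log n)^{-1+1/d}$, even for bi-Lipschitz maps. The upper bound rests on a new stability inequality for Brenier maps which requires no moments.

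*Key words:* Model assessment, Impartial trimming, Optimal transportation, Minimax rates, Heavy tails.

## 1 Introduction.

A test of normality often rejects because of a small part of the data. Álvarez-Esteban et al. (2010), building on Álvarez-Esteban et al. (2008), proposed to ask instead whether the *core* of the distribution is normal. They delete the same quantile levels from the data and from a normal law, and choose both the levels and the law so as to minimize the $L_2$-Wasserstein distance. They prove a central limit theorem for the resulting distance. That theorem is univariate, it needs a smooth density and more than four moments, and its limit is degenerate when the core is in fact normal. Yet one of their arguments for data-driven trimming is that multivariate data have no preferred directions in which to trim. It is therefore natural to ask what the method can achieve in $\mathbb R^d$, and whether any other method could do better.

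The distance vanishes on a contamination model of a special kind. A fraction $\alpha$ of a normal population is displaced, possibly very far, but the order of the individuals is preserved. In $\mathbb R^d$, preservation of order becomes cyclical monotonicity. Saturation of an instrument and stretching of the tails are examples. In Huber's model no estimator can avoid an error of order $\alpha$ (see Chen et al., 2018). Here, in contrast, the mean and covariance of the core are exactly identified for every $\alpha<1/2$. They are finitely many parameters, and most of the observations follow the normal model exactly, so one might expect to estimate them at the rate $n^{-1/2}$.

We show that this fails in every dimension $d\geq 3$. For fixed $0<\alpha<1/2$ and under a logarithmic moment bound, the minimax error lies between constant multiples of
$$n^{-1/d}(\log n)^{-1+1/d}\qquad\text{and}\qquad n^{-1/d}.$$
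The same bounds hold for the smallest trimmed distance to normality, measured at any fixed level $\beta>\alpha$, that can be told apart from the model. In both problems the upper bound is attained by the direct multivariate version of the trimmed fit.

For the upper bound we must control the empirical Brenier map of a law that may be singular and extremely heavy tailed. Rates are known for Lipschitz or smooth maps (Hütter and Rigollet, 2021; Manole et al., 2024). Stability bounds without regularity are known for targets with bounded support or enough moments (Berman, 2021; Li and Nochetto, 2021; Delalande and Mérigot, 2023; Letrouit and Mérigot, 2024). Without moments, the results we know of concern consistency (Hallin et al., 2021) and breakdown (Avella-Medina and González-Sanz, 2024; Paindaveine and Passeggeri, 2024). Our inequality shows that, once a set of small probability is trimmed, the size of the outliers enters only through its logarithm, and gross errors only through their number. Its starting point is the duality gap used by Gigli (2011) and Li and Nochetto (2021). We truncate the difference of the dual potentials, as is done for elliptic equations with measure data (Boccardo and Gallouët, 1989). The new step is to let the truncation level grow linearly with the size of the observation.

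The lower bound uses priors with matching moments, after Lepski et al. (1999). Hiding a shift of the majority behind a minority is an idea from the estimation of null distributions (Cai and Jin, 2010; Carpentier et al., 2021). We combine it with local perturbations of a convex potential, as in Hütter and Rigollet (2021), arranged so that they add up to one affine map on most of the space. Lower bounds for estimating untrimmed Wasserstein distances are given by Niles-Weed and Rigollet (2022) and Kato and Wang (2026). They do not concern this model.

Section 2 defines the multivariate trimmed distance, states the results and discusses their use and limitations. Section 3 gives examples. The proofs are collected in an Appendix.

## 2 Trimming and normality in several dimensions.

### 2.1 The trimmed distance and the normal core.

Let $\gamma$ be the standard normal law on $\mathbb R^d$ and $\varphi$ its density. For every probability $P$ on $\mathbb R^d$ there is a convex $\psi:\mathbb R^d\to\mathbb R$ whose gradient $Q_P=\nabla\psi$ carries $\gamma$ to $P$, and $Q_P$ is unique a.e. (McCann, 1995). No moments are needed. We call $\psi$ a potential of $P$ and, following Chernozhukov et al. (2017), $Q_P$ its quantile map. The quantile maps of the normal laws, degenerate ones included, form the set
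$$\mathcal L=\{L(z)=\mu+Sz:\ \mu\in\mathbb R^d,\ S\text{ symmetric and nonnegative definite}\},$$
with $L$ corresponding to $N(\mu,S^2)$. For an affine map we write $\|L\|=|\mu|+\|S\|$.

An $\alpha$-trimming of $\gamma$ is a probability $R\le\gamma/(1-\alpha)$, and $\mathcal T_\alpha(\gamma)$ is the set of all of them. Transporting a single $R$ by two quantile maps trims two laws in a common way (see Álvarez-Esteban et al., 2011). For $0<\alpha<1$ we therefore set
$$\tau_\alpha(P,\mathcal N):=\inf_{R\in\mathcal T_\alpha(\gamma),\,L\in\mathcal L}\int|Q_P-L|^2\,dR. \tag{1}$$
For $d=1$ we have $Q_P=F^{-1}\circ\Phi$, and (1) is exactly the squared trimmed distance to normality of Álvarez-Esteban et al. (2010). The best $R$ keeps the smallest residuals. Thus, with $\|f\|_E^2=\int_E|f|^2d\gamma$,
$$s_\alpha(P):=\big((1-\alpha)\tau_\alpha(P,\mathcal N)\big)^{1/2}=\min_{L\in\mathcal L}\ \min_{\gamma(E)\ge1-\alpha}\|Q_P-L\|_E. \tag{2}$$
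The minimum is finite and attained (Lemma A.4).

Let $\mathcal M_\alpha$ be the set of laws with $\tau_\alpha(P,\mathcal N)=0$. By (2), $P\in\mathcal M_\alpha$ if and only if $Q_P$ equals some $L\in\mathcal L$ on a set of $\gamma$-probability at least $1-\alpha$. If $\alpha<1/2$, any two such sets overlap in positive measure, so $L$ is unique. We denote it by $L_P(z)=\mu_P+S_Pz$ and call it the *normal core* of $P$. Uniqueness fails at $\alpha=1/2$, as the map $z+e_1I_{\{z_1>0\}}$ shows.

We study two problems. The first is the estimation of $L_P$ for $P\in\mathcal M_\alpha$. The second is, for fixed $\alpha<\beta<1$, to test
$$H_0:\ \tau_\beta(P,\mathcal N)\ge\Delta_0^2\qquad\text{vs.}\qquad H_a:\ \tau_\alpha(P,\mathcal N)=0. \tag{3}$$
As in the univariate proposal, a rejection supports normality of the core.

### 2.2 Rates of convergence.

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with law $P$. We allow up to $\eta n$ of them to be replaced by arbitrary points, chosen after seeing the sample. Let $P_n$ be the empirical law of the resulting data. We write $T_{n,\alpha}=\tau_\alpha(P_n,\mathcal N)$, and $L_n$ for a minimizer in (2) for $P_n$ at level $1/2$. The tail classes and rates are
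$$\mathcal P_M=\Big\{P:\int\log^4(e+|x|)\,dP\le M\Big\},\qquad r_n=\begin{cases}n^{-1/2},&d=1,\\ n^{-1/d},&d\ge3.\end{cases}$$
For $d=2$ we take instead $\mathcal P_M=\{P:\int|x|^{1/M}dP\le M\}$ and $r_n=n^{-1/2}\log^3n$.

**Theorem 2.1** *Fix $d$, $M$, $\theta\in(0,1)$ and $0<\alpha<\beta<1$. There are $c,C>0$, depending only on these, such that if $P\in\mathcal P_M$ and $r_n+\eta\le c$, then with probability at least $1-\theta$:*

*(a) $\gamma\{|Q_{P_n}-Q_P|>C(r_n+\eta)\}\le\theta$.*

*(b) $s_\beta(P_n)\le s_\alpha(P)+C(r_n+\eta)$ and $s_\beta(P)\le s_\alpha(P_n)+C(r_n+\eta)$.*

*(c) If $\alpha<1/2$ and $L$ attains $s_\alpha(P)$, then $\|L_n-L\|\le C(r_n+\eta+s_\alpha(P))$. In particular, for $P\in\mathcal M_\alpha$,*
$$\|L_n-L_P\|\le C(r_n+\eta).$$

The estimator $L_n$ does not depend on $\alpha$, $\eta$ or $M$. Part (b) gives a test for (3). Choose $\alpha<\alpha'<\beta$ and reject $H_0$ when
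$$T_{n,\alpha'}<\frac{1-\beta}{4(1-\alpha')}\,\Delta_0^2, \tag{4}$$
that is, when $s_{\alpha'}(P_n)<\frac12\sqrt{1-\beta}\,\Delta_0$. With probability at least $1-\theta$, the statistic $s_{\alpha'}(P_n)$ is at most $C(r_n+\eta)$ under $H_a$, and at least $\sqrt{1-\beta}\,\Delta_0-C(r_n+\eta)$ under $H_0$. Hence both error probabilities are at most $\theta$, uniformly on $\mathcal P_M$, once $\Delta_0$ exceeds a constant multiple of $r_n+\eta$.

The converse needs no gross errors, heavy tails or singular laws. For an integer $m\ge1$, let $\mathcal S_m$ be the set of laws for which $Q_P$ is a $C^\infty$ diffeomorphism, $Q_P^{-1}-\mathrm{id}$ has compact support, and the derivatives of $Q_P^{-1}-\mathrm{id}$ of orders $0,\dots,m$ are bounded in norm by $1/2$. Then $|Q_P(z)-z|\le1/2$, so $\mathcal S_m\subset\mathcal P_{M_0}$ for some $M_0=M_0(d)$.

**Theorem 2.2** *Let $d\ge3$, $m\ge1$, $0<\alpha<1/2$, $\alpha<\beta<1$ and $\eta=0$. There is $c>0$ such that the following hold with*
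$$\delta_n=\frac{c}{\log n}\Big(\frac{\log n}{n}\Big)^{m/(2m+d-2)}.$$

*(a) For all estimators $\hat\mu_n$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal M_\alpha\cap\mathcal S_m}\Pr{}_P\big(|\hat\mu_n-\mu_P|\ge\delta_n\big)\ge\frac12 .$$
*The same is true for estimators of $S_P$.*

*(b) For all tests of (3) with $\Delta_0=\delta_n$, the sum of the two maximal error probabilities over $\mathcal S_m$ is at least $1-o(1)$.*

The exponent $m/(2m+d-2)$ is the one found by Hütter and Rigollet (2021) for estimating a whole transport map of smoothness $m$ on a bounded domain. It is always smaller than $1/2$, so no bound on finitely many derivatives restores the parametric rate. Taking $m=1$ and combining the two theorems gives the main conclusion.

**Corollary 2.3** *Let $d\ge3$, $0<\alpha<1/2$, $\alpha<\beta<1$, $0<\theta<1/2$, $M\ge M_0$ and $\eta=0$. Let $\varepsilon_n$ be either of the following:*

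*(i) the infimum of the radii within which some estimator locates $L_P$ with probability at least $1-\theta$, for all $P\in\mathcal M_\alpha\cap\mathcal P_M$;*

*(ii) the infimum of the $\Delta_0$ for which (3) can be tested on $\mathcal P_M$ with both error probabilities at most $\theta$.*

*There are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-1/d}(\log n)^{-1+1/d}\le\varepsilon_n\le C\,n^{-1/d}.$$
*The upper bound is attained by $L_n$ and by the test (4), respectively.*

### 2.3 Computation and limitations.

The map $Q_{P_n}$ is constant on each of at most $n$ polyhedra. Finding them is a semi-discrete transportation problem, which amounts to a concave maximization in $n$ weights (see Kitagawa et al., 2019). Problem (2) is then a least trimmed squares regression (Rousseeuw, 1984) of $Q_{P_n}(z)$ on $z$, that is, a robust fit to a multivariate probability plot. An exact minimizer is not required. The proof of Theorem 2.1(c) shows that missing the minimum in (2) by $\zeta$ adds at most $C\zeta$ to the error.

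We do not close the gap of $(\log n)^{1-1/d}$ in Corollary 2.3. We also do not track the dependence of the constants on $d$ and on the trimming levels. The test (4) involves no unknown constant, but we give no limit law from which to compute $p$-values. Finally, Theorem 2.1(b) compares two different trimming levels. They can be as close as desired, but they are fixed.

## 3 Examples.

### 3.1 Example 1, displacements that preserve order.

Let $Z$ have law $\gamma$ and let $Y=\mu+\sigma Z$, with $\sigma>0$. Suppose that an individual with true value $Y$ reports a maximizer $X$ of $g(x)-|x-Y|^2/2$, where $g$ is an unknown reward and maximizers exist. Then $X$ is a subgradient at $Y$ of the convex function $y\mapsto\sup_x\{\langle x,y\rangle+g(x)-|x|^2/2\}$. Hence the law of $X$ is in $\mathcal M_\alpha$ whenever $\Pr(X\ne Y)\le\alpha$. If $g$ is $0$ on a closed convex set and $-\infty$ elsewhere, then $X$ is the projection of $Y$ on that set. This describes an instrument with an unknown range, and the law of $X$ has a singular part.

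At the other extreme, let $X=\mu+\sigma u(|Z|)Z/|Z|$, where $u$ is nondecreasing and $u(r)=r$ up to the $(1-\alpha)$-quantile of $|Z|$. This law is also in $\mathcal M_\alpha$. For $d\ge3$ it belongs to some $\mathcal P_M$ even if $u(r)$ grows like $\exp(e^{r^2/10})$, in which case $X$ has no moment of positive order. If $\alpha<1/2$, Theorem 2.1 still recovers $\mu$ and $\sigma$ at the rate $n^{-1/d}$.

### 3.2 Example 2, mixtures.

A mixture $(1-\eta)N+\eta R$ with $N$ normal is in general not in $\mathcal M_\alpha$, because the added mass shifts the quantiles of the rest (see Álvarez-Esteban et al., 2012). The next result bounds this shift with no assumption at all on the two laws.

**Proposition 3.1** *For every probability $P$ on $\mathbb R^d$ and every $\theta\in(0,1)$ there are $c,C>0$ such that each $P'$ with $d_{TV}(P,P')\le c$ satisfies*
$$\gamma\{|Q_{P'}-Q_P|>C\,d_{TV}(P,P')\}\le\theta .$$

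Taking $P=N$ and $\theta=\alpha$ gives $\tau_\alpha((1-\eta)N+\eta R,\mathcal N)\le C^2\eta^2$ for $\eta\le c$, uniformly in $R$.

## A Appendix

We write $B_R$ for the closed ball of radius $R$ about the origin and $|E|$ for the Lebesgue measure of a set $E$. Let $P$ have potential $\psi$ and quantile map $Q$. Put
$$\lambda(R)=\max\{|y|:\ y\in\partial\psi(z),\ z\in B_R\}.$$
At the points $z$ where $\psi$ is differentiable, define the absolute and relative oscillations
$$O_t(z)=\max\{|y-Q(z)|:\ y\in\partial\psi(z'),\ |z'-z|\le t\},\qquad o_t(z)=\min\Big\{1,\frac{O_t(z)}{1+|Q(z)|}\Big\}.$$
Bounds on integrals of $O_t$ are known (see Carlier et al., 2025). We need above all a logarithmic bound for $o_t$.

**Lemma A.1** *For $R\ge1$ and $0\le t\le\sqrt d$:*

*(a) $P\{|x|\ge\lambda(R)/3\}\ge c_d\,e^{-(R+3)^2/2}$.*

*(b) $\int_{B_R}O_t\,dz\le C_d\,tR^{d-1}\lambda(R+2d)$ and $\int_{B_R}o_t\,dz\le C_d\,t\Lambda(R)$, where*
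$$\Lambda(R):=R^{d-1}\log\big(1+\lambda(R+2d)\big).$$

**Proof.** (a) We may assume $\lambda(R)>0$. Take $z_0\in B_R$ and $y\in\partial\psi(z_0)$ with $|y|=\lambda(R)$. For a.e. $z$ in the unit ball centered at $z_0+2y/|y|$, monotonicity gives
$$3|Q(z)|\ge\langle Q(z),z-z_0\rangle\ge\langle y,z-z_0\rangle\ge|y|.$$
This ball lies in $B_{R+3}$, and (a) follows.

(b) The case $t=0$ is trivial. Let $s=2\sqrt d\,t\le2d$ and $\Delta_k(z)=Q_k(z+se_k)-Q_k(z-se_k)$, where $Q_k$ is the $k$-th coordinate of $Q$. The function $y\mapsto\psi(z+y)-\psi(z)-\langle Q(z),y\rangle$ is convex and nonnegative, and it is at most $s\Delta_k(z)$ at $\pm se_k$. The convex hull of these $2d$ points contains $B_{2t}$. The subgradients of the function on $B_t$ therefore have norm at most $s\max_k\Delta_k(z)/t$. Thus, for a.e. $z$,
$$O_t(z)\le2\sqrt d\sum_k\Delta_k(z),\qquad o_t(z)\le2\sqrt d\sum_k\min\Big\{1,\frac{\Delta_k(z)}{1+|Q_k(z)|}\Big\}.$$

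Let $H(x)=\int_0^x(1+|u|)^{-1}du$. If $x_-\le x\le x_+$, then $[x_-,x_+]$ has a subinterval containing $x$ of length $\min\{x_+-x_-,1+|x|\}$, and on it $1+|u|\le2(1+|x|)$. Hence the $k$-th minimum above is at most
$$2\big[H(Q_k(z+se_k))-H(Q_k(z-se_k))\big].$$
For a bounded function $g$ of one variable,
$$\int_{x_0}^{x_1}[g(x+s)-g(x-s)]\,dx=\int_{x_1-s}^{x_1+s}g-\int_{x_0-s}^{x_0+s}g\le4s\sup_{[x_0-s,\,x_1+s]}|g|.$$
We apply this to $Q_k$ and to $H\circ Q_k$ on each chord of $B_R$ parallel to $e_k$, and integrate over the chords. ■

The next proposition is the stability inequality. It concerns a law $P'$ obtained by perturbing the argument of $Q$ slightly and then changing a small mass arbitrarily.

**Proposition A.2** *Let $\mathcal K$ be a tight family of probabilities on $\mathbb R^d$ and let $\theta\in(0,1)$. There are $c,C>0$, depending only on $\mathcal K$ and $\theta$, with the following property. Let $P\in\mathcal K$ have potential $\psi$, and let $P'$ be any probability. Suppose that $Z\sim\gamma$, $Y\sim P'$, a variable $\xi\ge0$ and an event $G$ are defined on one space, and that on $G$ we have $Y\in\partial\psi(z')$ for some $z'$ with $|z'-Z|\le\xi$. For $\epsilon>0$ put*
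$$\Gamma=\epsilon+\mathbb E\,o_{2\epsilon}(Z)+\mathbb E\big[(1+\xi/\epsilon)\,o_\xi(Z)I_G\big]+\Pr(G^c).$$
*If $\Gamma\le c$, then $\gamma\{|Q_{P'}-Q_P|>C\Gamma\}\le\theta$.*

**Proof.** Write $Q=Q_P$ and $Q'=Q_{P'}$, and let $\psi'$ be a potential of $P'$. Fix $R\geq1$ such that $B=B_R$ has $\gamma(B^c)\le\theta/2$.

*Step 1: preliminaries.* By Lemma A.1(a) and tightness, $\lambda(R+2d)$ is bounded on $\mathcal K$. On $G\cap\{o_\xi(Z)<1\}$ we have $|Y|<1+2|Q(Z)|$, so
$$P'\{|x|\ge1+2u\}\le P\{|x|>u\}+\Gamma\qquad\text{for all }u>0 .$$
If $c$ is small, Lemma A.1(a) applied to $P'$ therefore bounds $Q'$ on $B$. We obtain $\lambda_0=\lambda_0(\mathcal K,\theta)$ with $\lambda(R+2d)\le\lambda_0$ and $|Q'|\le\lambda_0$ on $B$.

Let $\psi^*$ be the convex conjugate of $\psi$, and put $D(z,x)=\psi(z)+\psi^*(x)-\langle z,x\rangle\in[0,\infty]$. For $|y|\le t$ we have $\psi^*(x)\ge\langle z+y,x\rangle-\psi(z+y)$ and $\psi(z+y)\le\psi(z)+\langle Q(z),y\rangle+tO_t(z)$. Optimizing over $y$ gives
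$$t|x-Q(z)|\le D(z,x)+tO_t(z). \tag{A.1}$$
Moreover, on $G$,
$$|Y-Q(Z)|\le O_\xi(Z),\qquad D(Z,Y)\le\langle Q(Z)-Y,Z-z'\rangle\le\xi O_\xi(Z). \tag{A.2}$$

Let $w=\psi-\psi'$. Adding a constant to $\psi'$, we assume that $0$ is a median of $w$ for Lebesgue measure on $B$. The function $v=(\psi')^*-\psi^*$ is defined $P'$-a.e., with values in $[-\infty,\infty)$. Write $D(z)=D(z,Q'(z))$. The Fenchel–Young inequality for $\psi'$, and its case of equality, give
$$v(Y)\ge w(Z)-D(Z,Y),\qquad v(Q'(Z))=w(Z)-D(Z). \tag{A.3}$$

*Step 2: a bounded test function.* Let $K\ge1$ be a constant to be chosen. Put
$$a=K^2\Gamma,\qquad\rho(x)=a+\epsilon|x|,\qquad J(u)=\max\{-1,\min\{u,1\}\},\qquad F(x)=J\Big(\frac{v(x)}{\rho(x)}\Big).$$
For positive numbers $\rho,\rho_0$ and any $u$,
$$J\Big(\frac{u-|\rho-\rho_0|}{\rho_0}\Big)\le J\Big(\frac u\rho\Big)\le J\Big(\frac{u+|\rho-\rho_0|}{\rho_0}\Big). \tag{A.4}$$
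Indeed, if $y=J(u/\rho)>-1$, then $u\ge y\rho\ge y\rho_0-|\rho-\rho_0|$. This proves the right inequality, and the left one is symmetric.

We use (A.4) with $\rho_0=\rho(Q(Z))$. Note that $|\rho(x)-\rho_0|\le\epsilon|x-Q(Z)|$, and that $\rho_0\ge\epsilon(1+|Q(Z)|)$ because $a\ge\epsilon$. The function $J$ is nondecreasing and 1-Lipschitz, with oscillation 2. In the next three displays $w$, $D$, $O$ and $o$ are evaluated at $Z$. From (A.3), and (A.1) with $t=2\epsilon$,
$$F(Q'(Z))\le J\Big(\frac{w-D/2+\epsilon O_{2\epsilon}}{\rho_0}\Big)\le J\Big(\frac{w-D/2}{\rho_0}\Big)+2o_{2\epsilon}.$$
From (A.3) and (A.2), on $G$,
$$F(Y)\ge J\Big(\frac{w-(\xi+\epsilon)O_\xi}{\rho_0}\Big)\ge J\Big(\frac w{\rho_0}\Big)-2(1+\xi/\epsilon)\,o_\xi .$$
On $G^c$ we have simply $F(Y)\ge J(w/\rho_0)-2$. Now $F$ is bounded, and $Y$ and $Q'(Z)$ both have law $P'$. Hence $\mathbb EF(Y)=\mathbb EF(Q'(Z))$, and so
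$$\mathbb E\Big[J\Big(\frac w{\rho_0}\Big)-J\Big(\frac{w-D/2}{\rho_0}\Big)\Big]\le2\Gamma. \tag{A.5}$$

*Step 3: conclusion.* The constants $C_i$ below do not depend on $K$. Let $W=B\cap\{|w|<a/2\}$. The integrand in (A.5) is nonnegative. On $W$ we have $a\le\rho_0\le(1+\lambda_0)a$, so there the integrand is at least $\min\{a,D\}/(2(1+\lambda_0)a)$. Since $\varphi$ is bounded below on $B$,
$$\int_W\min\{a,D\}\,dz\le C_1a\Gamma .$$
In particular $|W\cap\{D>a\}|\le C_1\Gamma$, and on this set we use $|Q'-Q|\le2\lambda_0$. On the rest of $W$ we use (A.1) with $t=K\Gamma$, which is at most 1 if $c\le1/K$. With Lemma A.1(b) this gives
$$\int_W|Q'-Q|\,dz\le2\lambda_0C_1\Gamma+\frac{C_1a\Gamma}{t}+\int_BO_t\,dz\le C_2K\Gamma. \tag{A.6}$$

Let $g$ be $w$ truncated at $\pm a/2$. It is Lipschitz on $B$, it has median $0$ there, and $\nabla g=(Q-Q')I_W$ a.e. on $B$. The $L_1$ Poincaré inequality on $B$ yields
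$$\frac a2\,|B\setminus W|\le\int_B|g|\,dz\le C_3\int_B|\nabla g|\,dz\le C_2C_3K\Gamma .$$
Thus $|B\setminus W|\le2C_2C_3/K$. By (A.6), also $|W\cap\{|Q'-Q|>K^2\Gamma\}|\le C_2/K$. Since $\varphi\le1$,
$$\gamma\{|Q'-Q|>K^2\Gamma\}\le\frac\theta2+\frac{C_2(1+2C_3)}K .$$
It remains to choose $K$ large, and then $c\le1/K$. ■

**Proof of Proposition 3.1.** Assume $P'\ne P$. Couple $Y\sim P'$ with $Q_P(Z)$ so that $G=\{Y=Q_P(Z)\}$ has probability $1-d_{TV}(P,P')$, and take $\xi=0$. By Lemma A.1(b), $o_0=0$ a.e. and $\mathbb Eo_{2\epsilon}(Z)\to0$ as $\epsilon\to0$. So $\Gamma\le2d_{TV}(P,P')$ for small $\epsilon$, and Proposition A.2 applies with $\mathcal K=\{P\}$. ■

To apply Proposition A.2 to a sample we use the classical matching rates, which go back to Ajtai et al. (1984). The expected squared $L_2$-Wasserstein distance between the uniform law on $[0,1]^d$ and the empirical law of $N$ independent uniform points is at most $C_db_N$, where
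$$b_N=\frac{\log(N+1)}N\quad(d=2),\qquad b_N=N^{-2/d}\quad(d\ge3). \tag{A.7}$$
In this form the bounds follow from Ambrosio et al. (2019) for $d=2$ and from Goldman and Trevisan (2021) for $d\ge3$.

A *box* will be a product of $d$ intervals of the form $\pm[\sqrt k,\sqrt{k+1}]$, $k=0,1,\dots$ The boxes tile $\mathbb R^d$. A box $V$ has diameter at most $\sqrt d$, and $\varphi$ varies on it by a factor of at most $e^{d/2}$. With $R_V=\max_V|z|\ge1$ we have $|V|\ge(2R_V)^{-d}$ and $\gamma(V)\le C_de^{-R_V^2/2}$. At most $(2R^2)^d$ boxes have $R_V\le R$.

**Lemma A.3** *Let $d\ge2$, let $V$ be a box and let $Z_1,\dots,Z_N$ be i.i.d. with law $\gamma(\cdot\,|V)$. One can construct, jointly with them, a point $Z$, an index $j$ and a variable $\xi\le\sqrt d$ such that:*

*(a) given $Z_1,\dots,Z_N$, the point $Z$ has law $\gamma(\cdot\,|V)$ and $j$ is uniform on $\{1,\dots,N\}$;*

*(b) $|Z-Z_j|\le\xi$ and $\mathbb E\xi^2\le C_db_N$, and unconditionally $\xi$ is independent of $Z$.*

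**Proof.** In each coordinate, compose $u\mapsto2\,\mathrm{dist}(u,\mathbb Z)$ with the quantile function of the corresponding marginal of $\gamma(\cdot\,|V)$. This gives a $2\sqrt e$-Lipschitz map $\Psi$ from the torus $\mathbb R^d/\mathbb Z^d$ to $V$ which carries the uniform law to $\gamma(\cdot\,|V)$.

Let $U_1,\dots,U_N$ be i.i.d. uniform on the torus. Given these points, let $(U,U_j)$ be an optimal coupling of the uniform law and their empirical law. Let $U'$ be a further uniform point, independent of everything else. Put
$$Z_i=\Psi(U_i+U'),\qquad Z=\Psi(U+U'),\qquad\xi=\min\{\sqrt d,\ 2\sqrt e\,\mathrm{dist}(U,U_j)\}.$$
The $Z_i$ have the required joint law. Property (a) holds given $(U_1,\dots,U_N,U')$, and hence given the $Z_i$. The point $U+U'$ is independent of $(U,U_j)$, and (A.7) bounds $\mathbb E\xi^2$. ■

**Lemma A.4** *For each $\kappa>0$ there is $C$ such that the coefficients of any polynomial $p$ of degree at most 2 are bounded by $C\|p\|_E$ whenever $\gamma(E)\ge\kappa$. Moreover, the minimum in (2) is finite and attained.*

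**Proof.** If the first claim failed, compactness of the unit sphere of coefficients would give a polynomial $p\ne0$ and sets $E_k$ with $\gamma(E_k)\ge\kappa$ and $\|p\|_{E_k}\to0$. This is impossible, since $\gamma\{|p|\le u\}\to0$ as $u\to0$.

For fixed $L$, the inner minimum in (2) is attained on a set of smallest residuals. It is finite because $\alpha>0$, and it is continuous in $L$. Choose $u$ with $\gamma\{|Q_P|>u\}\le(1-\alpha)/2$. The first claim, applied on $E\cap\{|Q_P|\le u\}$, shows that the inner minimum is at least $\|L\|/C-u$. Since $\mathcal L$ is closed, a minimizer exists. ■

**Proof of Theorem 2.1.** (a) Let first $d\ge2$. We may assume that the uncorrupted observations are $X_i=Q_P(Z_i)$, with $Z_i$ i.i.d. of law $\gamma$. Let $N_V$ be the number of $Z_i$ in the box $V$, and put $m_V=\min\{\gamma(V),N_V/n\}$.

Given the sample, we couple a point $Z\sim\gamma$ with an index $j$ uniform on $\{1,\dots,n\}$. With probability $m_V$ we draw $(Z,j,\xi)$ from the conditional law in Lemma A.3, given the sample points in $V$. Let $G_0$ be the event that some box is used in this way. On $G_0^c$ we couple the two remaining marginal masses arbitrarily and set $\xi=0$. Let $Y$ be the $j$-th observation after corruption, and let $G$ be the part of $G_0$ on which this observation was not replaced.

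Conditionally on the data, the hypotheses of Proposition A.2 hold with $\mathcal K=\mathcal P_M$ and $P'=P_n$. Take $\epsilon=r_n$. Then $\Gamma\le\Gamma_0+\eta$, where $\Gamma_0$ is defined like $\Gamma$ with $G_0$ in place of $G$, and depends only on $Z_1,\dots,Z_n$. By Markov's inequality it suffices to prove that $\mathbb E\Gamma_0\le Cr_n$. From now on, expectations are taken over the sample as well.

Lemma A.1(a) and the moment bound give
$$\log(1+\lambda(R))\le Ce^{(R+3)^2/8}\quad(d\ge3),\qquad\log(1+\lambda(R))\le CR^2\quad(d=2).$$
Hence $\Lambda(R)\le Ce^{R^2/7}$ in both cases, and $\Lambda(R)\le CR^3$ if $d=2$. By Lemma A.1(b),
$$\mathbb Eo_{2\epsilon}(Z)\le C\epsilon\sum_{R=1}^\infty e^{-(R-1)^2/2}\Lambda(R)\le C\epsilon .$$
Next,
$$\Pr(G_0^c)\le\sum_V\mathbb E|N_V/n-\gamma(V)|\le n^{-1/2}\sum_V\gamma(V)^{1/2}\le Cn^{-1/2}.$$

For the remaining term, condition on $N_V=N\geq 1$ and on the use of the box $V$. Since $m_V$ depends only on $N_V$, the pair $(Z,\xi)$ then has the law described in Lemma A.3. So $\xi$ is independent of $Z$, whose density is at most $e^{d/2}/|V|$. Lemma A.1(b) and the inequality $\xi\le\epsilon+\xi^2/\epsilon$ bound the conditional mean of $(1+\xi/\epsilon)o_\xi(Z)$ by $CR_V^d\Lambda(R_V)(\epsilon+b_N/\epsilon)$. Therefore, with $b_0=0$,
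$$\mathbb E\big[(1+\xi/\epsilon)o_\xi(Z)I_{G_0}\big]\le C\sum_VR_V^d\Lambda(R_V)\Big(\epsilon\gamma(V)+\frac{\mathbb E[N_Vb_{N_V}]}{n\epsilon}\Big). \tag{A.8}$$
The terms containing $\epsilon\gamma(V)$ add up to at most $C\epsilon$.

If $d\ge3$, Jensen's inequality gives
$$n^{-1}\mathbb E[N_Vb_{N_V}]\le n^{-2/d}\gamma(V)^{1-2/d}\le Cr_n^2e^{-R_V^2/6}.$$
Since $1/6>1/7$, the series converges and (A.8) is at most $Cr_n$.

If $d=2$, then $\mathbb E[N_Vb_{N_V}]\le\log(n+1)\min\{1,n\gamma(V)\}$. Splitting the sum at $R_V=2\sqrt{\log n}$ gives $\sum_VR_V^5\min\{1,n\gamma(V)\}\le C\log^{9/2}n$. Again (A.8) is at most $Cr_n$. This proves (a) for $d\ge2$.

Let now $d=1$, and let $F$ and $F_n$ be the distribution functions of $P$ and $P_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|F_n-F|\le\delta:=Cn^{-1/2}+\eta$ with probability at least $1-\theta$. On this event, if $\delta\le\theta/8$,
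$$|F_n^{-1}(u)-F^{-1}(u)|\le F^{-1}(u+\delta)-F^{-1}(u-\delta),\qquad u\in[\theta/4,1-\theta/4].$$
By tightness, the integral of the right side over this interval is at most $C\delta$. Markov's inequality gives (a).

(b) We may decrease $\theta$ so that $\theta\le\beta-\alpha$. Let $u_n=C(r_n+\eta)$ and $A=\{|Q_{P_n}-Q_P|\le u_n\}$. By (a), $\gamma(A)\ge1-\theta$. If $(L,E)$ attains $s_\alpha(P)$, then $\gamma(E\cap A)\ge1-\beta$ and
$$\|Q_{P_n}-L\|_{E\cap A}\le s_\alpha(P)+u_n .$$
This is the first inequality. The second follows by exchanging $P$ and $P_n$.

(c) We may assume also that $\theta\le(1/2-\alpha)/2$. Then $\gamma(E\cap A)\ge1/2$, so $s_{1/2}(P_n)\le s_\alpha(P)+u_n$. Let $(L_n,E_n)$ attain $s_{1/2}(P_n)$. The set $E'=E\cap A\cap E_n$ has $\gamma(E')\ge1/2-\alpha-\theta\ge\theta$, and
$$\|L_n-L\|_{E'}\le s_{1/2}(P_n)+u_n+s_\alpha(P)\le2\big(u_n+s_\alpha(P)\big).$$
Lemma A.4 completes the proof. ■

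**Proof of Theorem 2.2.** Put $\kappa=\min\{\alpha,1-\beta\}/6$. Constants may depend on $d$, $m$ and $\kappa$, and $n$ is large. We construct two priors on $\mathcal S_m$ that no sample can tell apart.

*Step 1: a family of laws.* Fix a cube $\Omega$ with $\gamma(\Omega)\ge1-\kappa$. Divide it into equal cubes $V$, with centers $x_V$ and side $h\le1$, where
$$\log n\le nh^{2m+d-2}\le C\log n .$$
Then $nh^d\ge\log n$, and there are $O(n)$ cubes. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to 1 on a concentric open cube of volume $1-\kappa$. Let $V^\circ$ be the corresponding inner cube of $V$. Let $q(x)$ be one of the functions $x_1$, $x_1^2/2$ and $x_1^3/3$, and set
$$g_V(x)=\big(q(x)-q(x_V)\big)\,\chi\Big(\frac{x-x_V}h\Big).$$
Then $\|D^kg_V\|_\infty\le Ch^{1-k}$ for $k\le m+1$, and $\nabla g_V=\nabla q$ on $V^\circ$.

Let $a=c_1h^m$. For $\mathbf t=(t_V)$ with all $|t_V|\le a$, put
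$$U_{\mathbf t}(x)=x+\sum_Vt_V\nabla g_V(x).$$
If $c_1$ is small, the derivatives of $U_{\mathbf t}-\mathrm{id}$ of orders $0,\dots,m$ are bounded by $1/2$. So $U_{\mathbf t}$ is the gradient of a smooth, strongly convex function, and it is a diffeomorphism. Its inverse is the gradient of the conjugate function, hence the quantile map of a law $P_{\mathbf t}\in\mathcal S_m$.

The map $\mathrm{id}+t_V\nabla g_V$ is a bijection of $\mathbb R^d$ that fixes each point outside $V$. Hence $U_{\mathbf t}$ maps $V$ onto itself, and $P_{\mathbf t}(V)=\gamma(V)$. Outside $\Omega$ we have $P_{\mathbf t}=\gamma$. The conditional density of $P_{\mathbf t}$ on $V$ depends only on $t=t_V$, and equals
$$p_t=p_0\,\exp\Big(-t\langle x,\nabla g_V\rangle-\frac{t^2}2|\nabla g_V|^2\Big)\det(I+tD^2g_V),\qquad p_0=\frac{\varphi}{\gamma(V)}. \tag{A.9}$$

*Step 2: the priors.* For an integer $K\ge1$, put $\delta=\kappa a/(2K)$. By Bernstein's inequality, a polynomial $p$ of degree at most $K$ satisfies $|p'|\le(2K/a)\sup_{[-a,a]}|p|$ on $[0,a/2]$. Therefore $|p(\delta)-p(0)|\le\kappa\sup_{[-a,a]}|p|$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[-a,a]$, of total variation at most $\kappa$, with $\int p\,d\sigma=p(\delta)-p(0)$ for all such $p$.

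Taking $p=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass. Let $\nu_0$ be the normalized sum of $\sigma_+$ and a unit mass at $0$. Let $\nu_1$ be the normalized sum of $\sigma_-$ and a unit mass at $\delta$. These two probabilities have the same moments up to order $K$, and
$$\nu_0\{0\}\ge1-\kappa,\qquad\nu_1\{\delta\}\ge1-\kappa .$$
Under the prior $\pi_i$, $i=0,1$, the $t_V$ are i.i.d. with law $\nu_i$.

*Step 3: the priors cannot be distinguished.* Formula (A.9) is entire in $t$, so $\int_Vp_t=1$ for all complex $t$. For complex $|t|\le2a$ it gives $|p_t/p_0-1|\le Ch^{m-1}$. Hence
$$\Big(\int_V|p_t|\Big)^2\le\int_V\frac{|p_t|^2}{p_0}=1+\int_V\frac{|p_t-p_0|^2}{p_0}\le1+Ch^{2m-2}.$$
For $N\le6nh^d$ and $|t|\le2a$ it follows that $\|p_t^{\otimes N}\|_1\le\exp(Cnh^{2m+d-2})\le n^{C_2}$. By Cauchy's formula, the $k$-th Taylor coefficient of $t\mapsto p_t^{\otimes N}$ has $L_1$ norm at most $n^{C_2}(2a)^{-k}$. The terms of order at most $K$ have the same integral under $\nu_0$ and $\nu_1$. With $K=\lceil(C_2+3)\log_2n\rceil$ we obtain
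$$\Big\|\int p_t^{\otimes N}\,(\nu_1-\nu_0)(dt)\Big\|_1\le2n^{C_2}\sum_{k>K}2^{-k}\le n^{-2}. \tag{A.10}$$

The allocation of the observations to the cubes and to $\Omega^c$ has the same law for every $\mathbf t$. The count $N_V$ in a cube is binomial with mean at most $nh^d$, so Chernoff's bound gives $\Pr(N_V>6nh^d)\le2^{-6nh^d}\le n^{-4}$. Given the allocation, the groups of observations in different cubes are independent under both priors. Summing (A.10) over the $O(n)$ cubes, we conclude that
$$d_{TV}\Big(\int P_{\mathbf t}^{\otimes n}\,d\pi_0,\ \int P_{\mathbf t}^{\otimes n}\,d\pi_1\Big)\to0. \tag{A.11}$$
With this choice of $K$, the number $\delta$ is of order $h^m/\log n$, which is the order of $\delta_n$.

*Step 4: the cores differ.* Call a cube exceptional if $t_V\ne0$ under $\pi_0$, or if $t_V\ne\delta$ under $\pi_1$. The total $\gamma$-mass of the exceptional cubes has mean at most $\kappa$ and variance at most $\max_V\gamma(V)\to0$. With prior probability tending to one it is therefore at most $2\kappa$. We work on this event.

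Under $\pi_0$ the quantile map is the identity outside the exceptional cubes. Thus $P_{\mathbf t}\in\mathcal M_\alpha$, with core $\mu=0$, $S=I$.

Under $\pi_1$, let $E$ be the union of the sets $U_{\mathbf t}(V^\circ)$ over the cubes that are not exceptional. For these cubes, uniformly,
$$\gamma(U_{\mathbf t}(V^\circ))=\int_{V^\circ}\varphi(x+\delta\nabla q)\det(I+\delta D^2q)\,dx=(1-\kappa+o(1))\,\gamma(V).$$
Their total mass is at least $1-3\kappa$, so $\gamma(E)\ge1-5\kappa\ge1-\alpha$. For $z\in E$, the point $x=Q_{P_{\mathbf t}}(z)$ lies in $\Omega$ and solves $x+\delta\nabla q(x)=z$. There are three cases.

1. If $q=x_1$, then $P_{\mathbf t}\in\mathcal M_\alpha$, with $\mu=-\delta e_1$.
2. If $q=x_1^2/2$, then $P_{\mathbf t}\in\mathcal M_\alpha$, with $S=\mathrm{diag}((1+\delta)^{-1},1,\dots,1)$.
3. If $q=x_1^3/3$, the first coordinate of the quantile map is $z_1-\delta z_1^2+O(\delta^2)$ on $E$. Any set of probability at least $1-\beta\ge6\kappa$ meets $E$ in probability at least $\kappa$. Subtracting an affine function does not change the coefficient of $z_1^2$, so Lemma A.4 gives $s_\beta(P_{\mathbf t})\ge\delta/C-O(\delta^2)$.

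Choose the constant in $\delta_n$ so that $\delta_n\le\delta/4$, and so that $\tau_\beta(P_{\mathbf t},\mathcal N)\ge\delta_n^2$ in the third case. By (A.11), every test between $\pi_0$ and $\pi_1$ has error probabilities adding up to $1-o(1)$. In the third case this proves (b). In the first two cases the two parameter values are at least $2\delta_n$ apart. Applying the same fact to the test that selects the value nearer to the estimate proves (a). ■
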